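\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\wcla}[2]{{}_{(#1)}\,#2}

\title{A Short Proof of the Reduction from SAT to Max2XOR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ans\'otegui and Levy translate a clause with $k\geq 2$ literals into XOR constraints of at most two variables, arranged along an arbitrary binary tree. They prove by induction that the result is a strict $(k-1,\frac32(k-1))$-gadget. We give a direct proof of this theorem. The weight satisfied by any assignment is the number of inner nodes of the tree that agree with one of their children, and the maximum of this number can be read off the tree.
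\end{abstract}

\section{Introduction}

A system of XOR constraints such as $x\oplus y=1$ or $x=0$ is easy to solve. Max2XOR, where the constraints have weights and at most two variables and we want to satisfy as much weight as possible, is expressive enough to encode SAT. For instance, give weight $1/2$ to each of $x=1$, $y=1$ and $x\oplus y=1$. The satisfied weight is then the truth value of $x\vee y$.

Ans\'otegui and Levy~\cite{AL22} extend this example to clauses with $k\geq2$ literals. They use $k-2$ fresh variables and $3(k-1)$ constraints of weight $1/2$, grouped in triangles along a binary tree. Their main theorem says that the best choice of the fresh variables satisfies weight exactly $k-1$ when the clause is true, and exactly $k-2$ when it is false. It is stated first for a sequential translation and then for all trees \cite[Theorems~9 and~14]{AL22}. The general proof uses two inductions over a definition with four cases. The second induction calls the first, and compares the optima obtained for the possible values of the children of the root. The proof in their later work on quantum annealers is also inductive \cite[Lemma~8 and Theorem~9]{AL25}.

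In this paper, we prove the same theorem by evaluating every assignment, optimal or not. A triangle contributes $1$ if its parent node agrees with a child, and $0$ otherwise. After this observation, one assignment gives the lower bound and one node gives the upper bound.

The ingredients are familiar. The translation, the bound of two satisfied constraints per triangle, and the use of partial disjunctions as values for the fresh variables are all in \cite[Remark~10 and Lemma~13]{AL22}. Up to a negation, the triangle is the one in the textbook reduction from not-all-equal SAT to MaxCUT \cite[Chapter~9]{Pap94}. Mooney et al.\ \cite[Section~5]{MTHH19} encode a long clause as a different chain of triangles, whose ground states correspond to the satisfying assignments, by passing to a not-all-equal clause and splitting it recursively. Tracing a true output back to a true input is the usual reason why one-directional definitions of subformulas are sound~\cite{PG86}. Our contribution is only the short proof that results from combining these ideas. It needs no intermediate problem and no optimization over subtrees.

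Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:triangle} evaluates one triangle. Section~\ref{sec:main} describes the translations and proves the theorem. The proof uses none of the cited results.

\section{Preliminaries}\label{sec:prelim}

A \emph{problem} $P$ is a finite multiset of Boolean constraints with positive rational weights, and $\wcla{w}{f}$ is the constraint $f$ with weight $w$. An \emph{assignment} $I$ maps variables to $\{0,1\}$. We write $I(f)$ for the truth value of a constraint, literal or constant $f$, and $I(P)$ for the total weight of the constraints of $P$ that $I$ satisfies. We need two families of constraints:
\begin{enumerate}
\item MaxE$k$SAT consists of the clauses $l_1\vee\cdots\vee l_k$, where each literal $l_i$ is a variable $x_i$ or its negation.
\item Max2XOR consists of the parity equations with at most two variables, such as $x=c$ and $x\oplus y=c$, where $c\in\{0,1\}$.
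\end{enumerate}
Negations and constants inside a parity equation are abbreviations. We read $\neg x$ as $x\oplus1$ and move all constants to the right-hand side. Thus $\neg x\oplus y=0$ stands for $x\oplus y=1$, and $x\oplus1=0$ stands for $x=1$.

Gadgets are understood in the sense of Trevisan et al.~\cite{TSSW00}, with the two parameters used in~\cite{AL22}.

\begin{definition}\label{def:gadget}
A \emph{strict $(\alpha,\beta)$-gadget} from a family $\mathcal F_1$ to a family $\mathcal F_2$ associates with each constraint $f$ of $\mathcal F_1$ a problem $P$ over $\mathcal F_2$ of total weight $\beta$, on the variables of $f$ and some fresh ones. For every assignment $I$ to the variables of $f$, it must satisfy
\[
\max_{I'} I'(P)=\alpha-1+I(f),
\]
where $I'$ ranges over the extensions of $I$ to the fresh variables.
\end{definition}

The cases $I(f)=1$ and $I(f)=0$ of this equation are the two conditions of \cite[Definition~1]{AL22}.

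\section{A Simple Gadget}\label{sec:triangle}

Given literals or constants $u$, $v$ and $p$, the \emph{triangle} with children $u,v$ and parent $p$ is the problem
\[
\Delta(u,v,p)=\{\wcla{1/2}{u\oplus v=1},\ \ \wcla{1/2}{u\oplus p=0},\ \ \wcla{1/2}{v\oplus p=0}\}.
\]

\begin{lemma}\label{lem:triangle}
For any assignment $I$, the value $I(\Delta(u,v,p))$ is $1$ if $I(p)\in\{I(u),I(v)\}$, and $0$ otherwise.
\end{lemma}

\begin{proof}
If $I(u)\neq I(v)$, then $I(p)$ is one of these two values, and $I$ satisfies the first constraint and exactly one of the others. If $I(u)=I(v)$, the first constraint fails. The other two both hold when $I(p)$ is this common value, and both fail when it is not.
\end{proof}

The translation of $x\vee y$ in the introduction is $\Delta(x,y,1)$.

\section{From MaxSAT to Max2XOR}\label{sec:main}

\subsection{The Sequential and Parallel Translations}

Longer clauses are translated by letting the parent of one triangle be a child of another. We start with an example.

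\begin{example}
The clause $x_1\vee\neg x_2\vee x_3\vee x_4$ has, among others, these two translations:
\[
\begin{array}{ll}
\Delta(x_1,\neg x_2,b_1)\cup\Delta(b_1,x_3,b_2)\cup\Delta(b_2,x_4,1) & \mbox{(sequential),}\\[1mm]
\Delta(x_1,\neg x_2,b_1)\cup\Delta(x_3,x_4,b_2)\cup\Delta(b_1,b_2,1) & \mbox{(parallel).}
\end{array}
\]
Written out with one triangle per row, and weights $1/2$ omitted, the second one is
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
x_1\oplus x_2=0 & x_1\oplus b_1=0 & x_2\oplus b_1=1\\
x_3\oplus x_4=1 & x_3\oplus b_2=0 & x_4\oplus b_2=0\\
b_1\oplus b_2=1 & b_1=1 & b_2=1.
\end{array}
\]
\end{example}

\begin{definition}\label{def:T}
Let $C=l_1\vee\cdots\vee l_k$ with $k\geq2$, and let $b$ be a new variable or a constant. Choose any rooted tree with leaves $l_1,\dots,l_k$, from left to right, in which every inner node has two children. Label the root with $b$, and the other inner nodes with distinct fresh variables. The problem $T(C,b)$ is the union, over all inner nodes $p$ including the root, of the triangles $\Delta(u,v,p)$, where $u$ and $v$ are the children of $p$.
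\end{definition}

This is \cite[Definition~12]{AL22} with the recursion unfolded. The four cases of that definition correspond to a root whose leaf children are both, only the right one, only the left one, or neither. The sequential translation $T^0$ of \cite[Definition~7]{AL22} comes from the tree in which every right child is a leaf. The constant $1$ at the root is written $\hat1$ in that paper.

\subsection{Correctness of the Translations}

\begin{theorem}[Ans\'otegui and Levy]\label{thm:main}
For every $k\geq2$ and every choice of trees, the translation of clauses $C$ with $k$ literals into $T(C,1)$ is a strict $(k-1,\frac32(k-1))$-gadget from MaxE$k$SAT to Max2XOR, with $k-2$ fresh variables.
\end{theorem}

\begin{proof}
Let $P=T(C,1)$. A binary tree with $k$ leaves has $k-1$ inner nodes, so $P$ has total weight $\frac32(k-1)$ and $k-2$ fresh variables. Given an assignment $I$ to the variables of $C$, we have to show that
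\[
\max_{I'}I'(P)=k-2+I(C).
\]
By Lemma~\ref{lem:triangle}, \emph{$I'(P)$ is the number of inner nodes that have the same value as at least one of their children}.

For the lower bound, give each fresh variable the value of the disjunction of the leaves below it. Each of these $k-2$ nodes is then the disjunction of its two children, so it agrees with one of them. The root, whose value is $1$, agrees with a child exactly when some leaf is true. Hence $I'(P)=k-2+I(C)$.

For the upper bound, let $I'$ be any extension. There are only $k-1$ inner nodes, which settles the case $I(C)=1$. If $I(C)=0$, take a deepest node with value $1$; there is one, because the root has value $1$. This node is not a leaf, since all leaves are false, and both of its children have value $0$, since they are deeper. Therefore it is not counted, and $I'(P)\leq k-2$.
\end{proof}

\begin{remark}
The same count yields the four statements of \cite[Lemma~13]{AL22}, where the root is a variable $b$ and weights are ignored. There are $3(k-1)$ constraints. An assignment satisfies two for each counted node and no others, hence at most $2(k-1)$. This number is reached by giving every inner node, $b$ included, the value of the disjunction of the leaves below it. Finally, if $I(b)=1$ and $I(C)=0$, the optimum is $2(k-2)$ by Theorem~\ref{thm:main}.
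\end{remark}

To translate a formula with clauses $C_1,\dots,C_m$ of sizes $k_1,\dots,k_m\geq2$, take the union of the problems $T(C_j,1)$. Their fresh variables are disjoint and can be optimized separately. The optimum of the union is therefore $\sum_j(k_j-2)$ plus the largest number of simultaneously satisfiable clauses. In particular, it equals $\sum_j(k_j-1)$ if and only if the formula is satisfiable. Unit clauses need no gadget, since $x$ and $\neg x$ are already the constraints $x=1$ and $x=0$.

\section{Conclusions}

The gadget of Ans\'otegui and Levy counts the inner nodes of a tree that agree with a child. This description proves its correctness, strictness included, for all $k\geq2$, all signs of the literals and all binary trees at once. The resolution rules for Max2XOR, also introduced in~\cite{AL22}, are a separate subject and have not been treated here.

\end{document}
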